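# A sharp accuracy threshold for the auxiliary solves in a saddle-point preconditioner for Poisson control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durastante and Furci proposed two block preconditioners, $\mathcal P_N$ and $\mathcal P_{\rm BCT}$, for Poisson control with linear elements on a uniform mesh of the square. With exact auxiliary solves they give the same spectrum. We replace the stiffness and mass solves by fixed symmetric approximations with small relative spectral errors $\delta_K$ and $\delta_M$. The worst-case behavior of GMRES with $\mathcal P_N$ is then governed by $\Gamma=\delta_K\delta_M\alpha^{1/4}/h$, where $h$ is the mesh size and $\alpha\le1$ is the regularization parameter. For $\Gamma$ above an absolute constant, we construct approximations for which GMRES stagnates for order $(\delta_K\delta_M)^2N$ steps, $N$ being the number of unknowns. This order is sharp up to an additive logarithm. For $\Gamma$ below an absolute constant, $O(\alpha^{-1/4})$ steps suffice, up to a logarithmic factor. The latter bound holds without any condition on $\Gamma$ for $\mathcal P_{\rm BCT}$ and for a rearranged implementation of $\mathcal P_N$.

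## 1. Introduction

Block preconditioners for saddle-point systems are often analyzed with exact block solves and applied with approximate ones. We study the effect of this substitution for the distributed control problem

$$
\min_{y,u}\ \tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2,\qquad -\nabla^2y=u+z\ \text{ in }\Omega=(0,1)^2,\qquad y=0\ \text{ on }\partial\Omega .
$$

After discretization and scaling, Durastante and Furci [8] obtain the system matrix and the preconditioners

$$
\mathcal A_N=\begin{bmatrix}h^4M&O&K\\O&\alpha M&-M\\K&-M&O\end{bmatrix},\quad
\mathcal P_N=\begin{bmatrix}O&\alpha K&O\\O&\alpha M&-M\\K&-M&O\end{bmatrix},\quad
\mathcal P_{\rm BCT}=\begin{bmatrix}O&O&K\\O&\alpha M&-M\\K&-M&O\end{bmatrix},
$$

where $M$ and $K$ are the mass and stiffness matrices. They prove that both preconditioned sequences have eigenvalues clustered at $1$, and the two GMRES counts coincide in their Poisson experiments. They also suggest that any optimal preconditioners for $K$ and $M$ could be used in the construction without harm [8, Section 4.1].

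For many block preconditioners such a substitution is justified by eigenvalue or GMRES bounds that depend only on the quality of the approximate blocks and Schur complements [7, 10, 13]. Approximate state and adjoint solves in preconditioners of the type $\mathcal P_{\rm BCT}$ go back at least to [3]. Experiments showing the sensitivity of GMRES to inner solves are given in [6, Section 3.4].

The closest negative result known to us is that of Braess and Peisker [4]: spectral equivalence does not survive squaring. For Poisson control this affects the Schur complement approximation $KM^{-1}K$ [16]. It is also classical that GMRES can stagnate for suitably constructed matrices [9, 17].

Here we exhibit a failure in a preconditioner that involves no Schur complement. It comes from the interaction of two approximations, each of which is harmless alone. Let $0<\alpha\le1$, let the relative spectral errors $\delta_K,\delta_M$ be below a small absolute constant, and let $\varepsilon\in(0,1)$ be the GMRES tolerance. Set

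$$
\Gamma=\frac{\delta_K\delta_M\,\alpha^{1/4}}{h},\qquad \ell=\log\frac{2}{\varepsilon\alpha h}. \tag{1.1}
$$

We prove the following bounds on the iteration count, in the worst case over fixed symmetric approximations and initial residuals. All constants are absolute.

| Preconditioner | Regime | Iterations |
|---|---|---|
| $\mathcal P_N$ | $\Gamma\ge C_*$ | between $c(\delta_K\delta_M)^2N$ and $C\big((\delta_K\delta_M)^2N+\ell\big)$ |
| $\mathcal P_N$ | $\Gamma\le c_*$ | at most $C\alpha^{-1/4}\ell$ |
| $\mathcal P_{\rm BCT}$, rearranged $\mathcal P_N$ | any $\Gamma$ | at most $C\alpha^{-1/4}\ell$ |

Thus, for fixed $\alpha$ and $\varepsilon$ and arbitrarily small fixed positive errors, the same inner preconditioners can give order $N$ iterations with $\mathcal P_N$ and $O(\log N)$ with $\mathcal P_{\rm BCT}$. They are obtained from any given pair by local corrections of cost $O(N)$, so they can be optimal in both accuracy and cost. They are constructed for this purpose, and we do not claim that a particular standard solver fails. The experiments in [8], which use direct or tightly converged inner solves, are not contradicted.

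The rest of the paper is arranged as follows. Section 2 defines the inexact preconditioners. Section 3 contains the construction and the matching upper bound. Section 4 treats the cases in which convergence is fast, and Section 5 collects the conclusions.

## 2. From the exact preconditioners to the inexact ones

As in [8], let $h=1/(n+1)$ and $N=3n^2$. The matrices $M$ and $K$ are the two-level Toeplitz matrices of order $n^2$ with symbols

$$
m=\tfrac12+\tfrac16\big(\cos\theta_1+\cos\theta_2+\cos(\theta_1+\theta_2)\big),\qquad \kappa=4-2\cos\theta_1-2\cos\theta_2 .
$$

Since $m=\frac14+\frac1{12}|1+e^{\mathrm i\theta_1}+e^{-\mathrm i\theta_2}|^2$, we have $\frac14I\le M\le I$. The eigenvalues of $K$ are

$$
4\sin^2(i\pi h/2)+4\sin^2(j\pi h/2)\in[\,4h^2(i^2+j^2),\,8\,],\qquad 1\le i,j\le n. \tag{2.1}
$$

A desired state $\mathbf y_d$ with zero forcing gives the right-hand side $\mathbf b=(h^4M\mathbf y_d,0,0)$.

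Throughout, $0<\alpha\le1$ and $0\le\delta_K,\delta_M\le\delta_0$, where $\delta_0\le1/10$ is a sufficiently small absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1.** A pair $(\hat K,\hat M)$ of real symmetric matrices is *admissible* if

$$
(1-\delta_K)K\le\hat K\le(1+\delta_K)K,\qquad (1-\delta_M)M\le\hat M\le(1+\delta_M)M .
$$

With such a pair, the back-substitution for $\mathcal P_N$ in [8, Section 4] becomes

1. $\mathbf z_2=\alpha^{-1}\hat K^{-1}\mathbf r_1$;
2. $\mathbf z_3=\hat M^{-1}(\alpha M\mathbf z_2-\mathbf r_2)$;
3. $\mathbf z_1=\hat K^{-1}(\mathbf r_3+M\mathbf z_2)$.

This procedure and its analogue for $\mathcal P_{\rm BCT}$ apply the inverses of

$$
\hat{\mathcal P}_N=\begin{bmatrix}O&\alpha\hat K&O\\O&\alpha M&-\hat M\\\hat K&-M&O\end{bmatrix},\qquad
\hat{\mathcal P}_{\rm BCT}=\begin{bmatrix}O&O&\hat K\\O&\alpha\hat M&-M\\\hat K&-M&O\end{bmatrix}.
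$$

We also consider the *rearranged* preconditioner $\hat{\mathcal P}_{\rm R}$, in which step 2 reads $\mathbf z_3=\alpha\mathbf z_2-\hat M^{-1}\mathbf r_2$. It is $\hat{\mathcal P}_N$ with $\alpha\hat M$ in position $(2,2)$.

**Definition 2.** The count $k_\varepsilon(\hat{\mathcal P})$ is the least $k$ such that $k$ steps of right-preconditioned GMRES, without restarts and in exact arithmetic, reduce the Euclidean norm of every real initial residual by the factor $\varepsilon$.

### 2.1. A normalized form

We write $\langle x,x'\rangle=x'^*Mx$ and let $\|\cdot\|$ be the associated vector and operator norm. We also use the Euclidean norm $\|\cdot\|_2$ and the energy norm $\|x\|_K=(x^*Kx)^{1/2}$. Put

$$
\sigma=\frac{h^2}{\sqrt\alpha},\qquad L=\sigma^{-1}M^{-1}K,\qquad \hat L=\sigma^{-1}M^{-1}\hat K=L+\Delta,\qquad M^{-1}\hat M=I+G .
$$

Then $\Gamma=\delta_K\delta_M\sigma^{-1/2}$. The operators $L,\Delta,G$ are self-adjoint, and admissibility means

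$$
\Delta=L^{1/2}EL^{1/2},\qquad \|E\|\le\delta_K,\qquad \|G\|\le\delta_M. \tag{2.2}
$$

By (2.1), the min-max principle and a count of lattice points in a quarter disc, the eigenvalues $\mu_1\le\mu_2\le\cdots$ of $L$ satisfy

$$
j\sqrt\alpha\le\mu_j\le32/\sigma. \tag{2.3}
$$

Write the unknown as $(y/(\alpha\sigma),u/\alpha,p)$ and multiply the block rows by $\sigma^{-1}M^{-1}$, $M^{-1}$ and $\alpha M^{-1}$. The matrices become

$$
A=\begin{bmatrix}I&O&L\\O&I&-I\\L&-I&O\end{bmatrix},\quad
P_N=\begin{bmatrix}O&\hat L&O\\O&I&-I-G\\\hat L&-I&O\end{bmatrix},\quad
P_{\rm BCT}=\begin{bmatrix}O&O&\hat L\\O&I+G&-I\\\hat L&-I&O\end{bmatrix}, \tag{2.4}
$$

and $P_{\rm R}$ is $P_N$ with $I+G$ in position $(2,2)$.

**Remark 1.** The scalings, the preconditioners and their inverses all have norm at most $e^{C\ell}$. Hence $\mathcal A_N\hat{\mathcal P}^{-1}$ is similar to $P^{-1}A$ through a matrix of condition number at most $e^{C\ell}$. To bound $k_\varepsilon$, it is therefore enough to obtain a residual reduction $e^{-C'\ell}$ for $P^{-1}A$, with $C'$ large, in any norm within a factor $e^{C\ell}$ of $\|\cdot\|$.

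## 3. Spectral analysis of the inexactly preconditioned matrices

We address three questions.

- *Q1.* Do accurate inner preconditioners keep the spectrum from surrounding the origin?
- *Q2.* How many iterations can $\hat{\mathcal P}_N$ require?
- *Q3.* Which inner accuracy, or which change of implementation, guarantees fast convergence?

The first two are answered in this section and the third in Section 4.

### 3.1. Background and tools

The first lemma is a real version of the existence of trace vectors, due to Pereira [15].

**Lemma 1.** *Let $B$ act on a real inner product space of dimension $r$. Suppose that it has distinct complex eigenvalues and that $\operatorname{tr}B^j=0$ for $1\le j<r$. Then some unit vector $b$ is orthogonal to $Bb,\dots,B^{r-1}b$.*

*Proof.* Let $|\cdot|$ denote the norm, and let the unit vector $b$ maximize $|\det[b,Bb,\dots,B^{r-1}b]|/|b|^r$. The maximum is positive because the eigenvalues are distinct. Replacing $b$ by $(I+tB^j)b$ multiplies the determinant by $\det(I+tB^j)$. The logarithmic derivative at $t=0$ gives $\operatorname{tr}B^j=r\,(b,B^jb)$. ∎

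The second is a variant of a bound of Moret [12]. We denote by $s_1\ge s_2\ge\cdots$ the singular values in the given inner product.

**Lemma 2.** *For invertible $B$, the relative GMRES residual after $k$ steps is at most $\prod_{j\le k}s_j(I-B^{-1})$.*

*Proof.* If $Bb,\dots,B^kb$ are dependent, the residual is zero. Otherwise its norm is the ratio of volumes

$$
\operatorname{vol}(b,Bb,\dots,B^kb)\,/\operatorname{vol}(Bb,\dots,B^kb).
$$

Subtracting consecutive columns in the numerator replaces $B^jb$ by $(I-B^{-1})B^jb$ for $j\ge1$. The numerator is therefore at most $|b|\prod_{j\le k}s_j(I-B^{-1})$ times the denominator. ∎

### 3.2. Eigenvalues around the origin

We shall build left eigenvectors from a spike and a wide bump. The two are scaled so that the norm relevant to the stiffness error is dominated by the bump, and the norm relevant to the mass error by the spike. The second norm is $\|x\|_*=\|M^{-1}Kx\|=\sigma\|Lx\|$, with inner product $\langle\cdot,\cdot\rangle_*$.

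Let $a>0$ be a small absolute constant, to be fixed in Proposition 1. Until then, the other constants do not depend on $a$. Set

$$
C_*=24a^{-2},\qquad H=\lceil(a^2\delta_K\delta_M)^{-1}\rceil,
$$

and assume $\Gamma\ge C_*$. Then $a^{-2}\le H\le\sigma^{-1/2}/12$, so

$$
\sigma H^2\le1,\qquad \sigma\le a^4,\qquad 6H\le n. \tag{3.1}
$$

A *cell* is a square of $3H\times3H$ nodes. Take two disjoint cells. Let $e$ be the unit vector at a central node of the first. Let $\phi_{\mathbf j}=\Phi((\mathbf j-\mathbf j_0)/H)$, where $\mathbf j_0$ is a central node of the second and $\Phi\in C_c^\infty((-1,1)^2)$ is a fixed nonzero real function.

On $e$ and $\phi$, products of at most seven factors $K$ and $M$ act as commuting convolutions, and the results vanish near the borders of the cells. With $S=L^{-1}=\sigma K^{-1}M$, it follows that

$$
S^jK^2M\psi=\sigma^jK^{2-j}M^{1+j}\psi,\qquad \psi\in\{e,\phi\},\quad -1\le j\le2. \tag{3.2}
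$$

Let $f$ and $g$ be the positive multiples of $K^2Me$ and $K^2M\phi$ with

$$
\|f\|_*=1,\qquad \|g\|_K=(a\delta_K)^{-1}.
$$

Taylor's formula and Riemann sums give $H^{2i-2}\phi^TK^iM^j\phi\to\int\Phi\,(-\nabla^2)^i\Phi>0$ as $H\to\infty$, for $i+j\le7$. Hence, for $j=0,1,2$, the vector $S^jK^2M\phi$ has $K$-norm of order $\sigma^jH^{2j-4}$ and $*$-norm of order $\sigma^jH^{2j-5}$. The vectors generated by $e$ are fixed stencils multiplied by $\sigma^j$. Putting $\eta=a\delta_M$ and using (3.1), we obtain for $j=0,1,2$

$$
\|S^jf\|_K+\|S^jf\|_*\le C\sigma^j,\qquad \|S^jg\|_K\le C\|g\|_K,\qquad \|S^jg\|_*\le C\eta. \tag{3.3}
$$

Let $\mathcal V_f$ and $\mathcal V_g$ be the complex spans of $S^jf$ and $S^jg$, $-1\le j\le2$, and let $\mathcal V=\mathcal V_f\oplus\mathcal V_g$. The two summands have separated supports, so they are orthogonal for $I$, $M$ and $K$.

**Proposition 1.** *Let $a$ be sufficiently small, $|\tau|=1/2$ and $\omega=(1-\tau)^{-1}$. There are linear maps $E_K,E_M$ of $\mathcal V$, self-adjoint for $K$ and $M$ respectively, whose norms in these inner products are at most $\delta_K$ and $\delta_M$, such that*

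$$
u+E_Ku=\tau(p+Sy),\qquad y+\omega E_Ky=Su,\qquad E_MLp=(1-\tau)L(u-p) \tag{3.4}
$$

*has a solution with $u\ne0$, with $u,y\in\operatorname{span}\{S^jf,S^jg\}_{j=0}^1$, and with $p\in\operatorname{span}\{S^jf,S^jg\}_{j=0}^2$.*

*Proof.* For a real parameter $t\in[-\eta,\eta]$ put

$$
\zeta=\mathrm it\omega,\qquad \beta=\tau(1+\zeta)-1,\qquad v=\beta f+\tau S^2f,
$$

$$
\gamma(x)=\frac{g^*Kx}{\|g\|_K^2},\qquad \nu(x)=\frac{v^*Kx}{\|g\|_K^2},\qquad E_Kx=\gamma(x)v+\nu(x)g .
$$

The map $E_K$ is $K$-self-adjoint, with norm $\|v\|_K/\|g\|_K\le Ca\delta_K$. The functional $\gamma$ vanishes on $\mathcal V_f$, the functional $\nu$ vanishes on $\mathcal V_g$, and $\gamma(g)=1$. By (3.3), $\nu(f)$ and $\nu(Sf)$ are $O(a^2)$, while $\gamma(Sg)=O(1)$. Thus

$$
\theta=\frac{\gamma(Sg)-\omega\nu(Sf)}{1-\omega^2\beta\nu(f)}
$$

is $O(1)$ and continuous in $t$. Define $u=u_f+g$, $y=y_f+y_g$ and $p=p_f+p_g$ by

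$$
u_f=f+\theta\omega\tau Sf,\qquad y_f=Sf-\theta\omega\beta f,\qquad p_f=(1+\zeta)u_f,
$$

$$
y_g=Sg-\omega\nu(y_f)g,\qquad p_g=\tau^{-1}(1+\nu(u_f))g-Sy_g .
$$

The definition of $\theta$ gives $\gamma(y)=\theta$. Hence $E_Ku=v+\nu(u_f)g$ and $E_Ky=\theta v+\nu(y_f)g$.

The $\mathcal V_g$ components of the first two equations in (3.4) are now the definitions of $p_g$ and $y_g$. Their $\mathcal V_f$ components hold because

$$
\tau(p_f+Sy_f)-u_f=\beta u_f+\tau Sy_f=v,\qquad Su_f-y_f=\omega\theta v .
$$

For the third equation, let

$$
d=(1-\tau)(u-p)=-\mathrm itu_f+(1-\tau)(g-p_g).
$$

By (3.1) and (3.3), $\|u_f\|_*=1+O(a^4)$ and $\|g\|_*+\|p_g\|_*\le C\eta$. Consequently

$$
\|d\|_*\le C\eta,\qquad \|p\|_*\ge\tfrac12,\qquad \operatorname{Im}\langle d,p\rangle_*=-t\|u_f\|_*^2+O(\eta^2).
$$

For small $a$ the last expression has opposite signs at $t=\pm\eta$. Choose $t$ where it vanishes. The vectors $\tilde p=Lp/\|Lp\|$ and $\tilde d=Ld/\|Lp\|$ then lie in $\mathcal V$ and have a real inner product. The map

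$$
E_Mx=\langle x,\tilde p\rangle\tilde d+\langle x,\tilde d\rangle\tilde p-\langle\tilde d,\tilde p\rangle\langle x,\tilde p\rangle\tilde p
$$

is $M$-self-adjoint, sends $Lp$ to $Ld$, and has norm at most $3\|\tilde d\|\le Ca\delta_M$. Finally, take $a$ so small that $Ca\le1$. ∎

Repeating this construction across the mesh gives a negative answer to *Q1*.

**Theorem 1.** *Let $\Gamma\ge C_*$, and let $(\hat K_0,\hat M_0)$ be any admissible pair. There are an admissible pair $(\hat K,\hat M)$ and an even integer $r\ge c(\delta_K\delta_M)^2N$ with the following properties.*

*(a) Applying $\hat K^{-1}$ costs one application of $\hat K_0^{-1}$ and $O(N)$ further operations. The same holds for $\hat M^{-1}$ and $\hat M_0^{-1}$.*

*(b) All roots of $\lambda^r=-2^r$ are eigenvalues of $\mathcal A_N\hat{\mathcal P}_N^{-1}$.*

*(c) For every inner product, and for left or right preconditioning by $\hat{\mathcal P}_N$, there is a real initial residual on which GMRES makes no progress for $r-1$ steps. In particular, $k_\varepsilon(\hat{\mathcal P}_N)\ge r$.*

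*(d) Consider Euclidean GMRES, right-preconditioned by $\hat{\mathcal P}_N$, with zero initial guess and $\mathbf b=(h^4M\mathbf y_d,0,0)$. For some $\mathbf y_d$, the relative residual after $r-1$ steps is at least $1/65$. For standard Gaussian $\mathbf y_d$, it is at least $c\,\delta_K\delta_M/\log N$ with probability at least $1-3/\log N$.*

*Proof.* The mesh contains $\lfloor n/(6H)\rfloor^2$ disjoint patches of $2\times2$ cells. Let $r$ be twice this number. By (3.1), $r\ge c(\delta_K\delta_M)^2N$. The roots $\lambda_1,\dots,\lambda_r$ in (b) form $r/2$ conjugate pairs. Assign one pair $\{\lambda,\bar\lambda\}$ to each patch, and apply Proposition 1 with $\tau=1/\lambda$ in its two lower cells.

We first make the local maps real. For $x\in\mathcal V$, let $x'$ be its translate to the two upper cells, and put $Jx=(x+\mathrm ix')/\sqrt2$. For each of $I$, $M$ and $K$, the map $J$ is an isometry and $J\mathcal V$ is orthogonal to $\overline{J\mathcal V}$. On the sum of these two spaces define

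$$
\mathcal E_KJx=JE_Kx,\qquad \mathcal E_K\overline{Jx}=\overline{JE_Kx},
$$

and define $\mathcal E_M$ in the same way. These maps commute with conjugation, are self-adjoint, and have the same norms as $E_K$ and $E_M$.

Take direct sums over the patches. The resulting space $\mathcal W$ has a real basis matrix $W$ with at most $16$ columns per patch, each supported in that patch.

(a) With $Q=W(W^TKW)^{-1}W^T$, use the balancing form of Mandel [11] to define

$$
\hat K^{-1}=(I+\mathcal E_K)^{-1}Q+(I-QK)\hat K_0^{-1}(I-KQ).
$$

Here $QK$ is the $K$-orthogonal projector onto $\mathcal W$. So $\hat K^{-1}K$ is the direct sum of $(I+\mathcal E_K)^{-1}$ on $\mathcal W$ and the compression of $\hat K_0^{-1}K$ to the $K$-orthogonal complement. Both are $K$-self-adjoint, with spectrum in $[(1+\delta_K)^{-1},(1-\delta_K)^{-1}]$. Define $\hat M$ likewise from $M$, $\mathcal E_M$ and $\hat M_0$. The pair is admissible, and

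$$
\hat Kx=K(I+\mathcal E_K)x,\qquad \hat Mx=M(I+\mathcal E_M)x\qquad(x\in\mathcal W).
$$

The matrix $W$ has $O(N)$ nonzero entries. Its Gram matrices and the coordinate matrices of $\mathcal E_K,\mathcal E_M$ are block diagonal with blocks of order at most $16$. This gives the stated cost.

(b) The equation $\hat{\mathcal P}_N^T\mathbf w=\tau\mathcal A_N\mathbf w$ reads

$$
\alpha\hat Kw_1=(1-\tau)M(w_3-\alpha w_2),\quad (\hat K-\tau K)w_3=\tau h^4Mw_1,\quad (\hat M-\tau M)w_2=-\tau Kw_1. \tag{3.5}
$$

Take

$$
\mathbf w=\big(Ju,\ -\omega\tau\sigma JLp,\ \omega\tau\alpha\sigma Jy\big).
$$

By (3.2), $S$ and $L$ commute with $J$ on the vectors to which they are applied in (3.4). Since $h^4=\alpha\sigma^2$, the three equations (3.5) reduce to the three equations (3.4). Hence $\mathbf w^T\mathcal B=\lambda\mathbf w^T$ for $\mathcal B=\mathcal A_N\hat{\mathcal P}_N^{-1}$. Conjugation gives the eigenvalue $\bar\lambda$.

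(c) The left- and right-preconditioned matrices are similar. Each therefore has a real invariant subspace of dimension $r$ on which its eigenvalues are $\lambda_1,\dots,\lambda_r$. Since $\sum_j\lambda_j^k=0$ for $1\le k<r$, Lemma 1 applies.

(d) Normalize the $r$ left eigenvectors $\mathbf w^{(j)}$ from (b) in the Euclidean norm. By construction they are orthonormal, and their first blocks are mutually orthogonal.

The smallest singular values of $\hat M-\tau M$ and $\hat K-\tau K$ are at least $1/16$ and $2h^2$, as their quadratic forms show. So (3.5) gives $\|w_2\|_2\le64\|w_1\|_2$ and $\|w_3\|_2\le\|w_1\|_2$. Hence $\|w_1^{(j)}\|_2\ge1/65$.

A polynomial $q$ of degree less than $r$ with $q(0)=1$ satisfies $\sum_jq(\lambda_j)=r$. Put $b_j=\mathbf w^{(j)T}\mathbf b$. The Bessel and Cauchy–Schwarz inequalities give

$$
\|q(\mathcal B)\mathbf b\|_2^2\ \ge\ \sum_j|q(\lambda_j)b_j|^2\ \ge\ r^2\Big(\sum_j|b_j|^{-2}\Big)^{-1}. \tag{3.6}
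$$

Choose $h^4M\mathbf y_d=\sum_j\bar w_1^{(j)}/\|w_1^{(j)}\|_2$, which is real. Then $\|\mathbf b\|_2^2=r$ and $b_j\ge1/65$, which proves the first assertion.

Now let $\mathbf y_d$ be standard Gaussian. We have $(MJu)^T(MJu)=0$, so each $b_j$ is a circular complex Gaussian. Thus $|b_j|^2\ge ch^8X_j$, with $X_j$ exponential of mean $1$. For $t=1/\log N$,

$$
\Pr\big(\min_jX_j<t/r\big)\le t,\qquad \mathbb E\big[X_j^{-1}\mathbf 1_{X_j\ge t/r}\big]\le1+\log(r/t).
$$

By Markov's inequality, $\sum_jX_j^{-1}\le Cr\log^2N$ outside an event of probability $2t$. By Chebyshev's inequality, $\|\mathbf y_d\|_2^2\le N$, and hence $\|\mathbf b\|_2^2\le h^8N$, outside an event of probability $3/(2N)\le t$. Then (3.6) bounds the relative residual below by $c\sqrt{r/N}/\log N$. ∎

### 3.3. From the example to a matching upper bound

We complete the answer to *Q2* by showing that no admissible pair is substantially worse.

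**Theorem 2.** *Put $r_0=\alpha^{-1/2}+(\delta_K\delta_M)^2N$. Every admissible pair satisfies $k_\varepsilon(\hat{\mathcal P}_N)\le C(r_0+\ell)$. Consequently, for $\Gamma\ge C_*$,*

$$
c(\delta_K\delta_M)^2N\ \le\ \max_{(\hat K,\hat M)\ \rm admissible}k_\varepsilon(\hat{\mathcal P}_N)\ \le\ C\big((\delta_K\delta_M)^2N+\ell\big).
$$

*Proof.* Let $B=P_N^{-1}A$ and $T=I-B^{-1}=A^{-1}(A-P_N)$. Use the variables $(y,p,d)$, where $d=u-p$, and put $R=(I+L^2)^{-1}$. By (2.4), $T$ sends $(y,p,d)$ to

$$
\big(R(f_1+Lf_2),\ R(Lf_1-f_2),\ Gp\big),\qquad f_1=y-Ld-\Delta(p+d),\quad f_2=Gp-\Delta y .
$$

We choose a norm intermediate between those of $M$ and $K$. Fix $\xi\in(0,1]$ with $\delta_K,\delta_M\le\xi$, set

$$
\vartheta=\frac{32\,\delta_M^2}{\xi^2\sigma},\qquad D=(L+\vartheta I)^{1/2},
$$

and use the coordinates $(Dy,Dp,\xi^{-1/2}Dd)$. By (2.2) and (2.3),

$$
\|DGD^{-1}\|\le2\xi,\qquad D\Delta D^{-1}=DL^{1/2}E'\quad\text{with }\|E'\|\le\delta_K .
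$$

In these coordinates the blocks of $T$ are sums of terms of three kinds.

- The terms containing $G$ or $Ld$ have norm at most $2\sqrt\xi$.
- The terms $Ry$ and $RLy$ are given by functions of $L$ bounded by $\mu^{-1/2}$ at each eigenvalue $\mu$.
- The terms containing $\Delta$ are products of a function of $L$ bounded by $(1+\vartheta/\mu)^{1/2}$ and, on its right, $E'$.

Therefore $T=\operatorname{diag}(\psi(L),\psi(L),\psi(L))\,X$, where $\|X\|\le C$ and

$$
\psi(\mu)=\sqrt\xi+(1+\delta_K\sqrt\vartheta)\,\mu^{-1/2}.
$$

It follows from (2.3) that

$$
s_j(T)\le C\psi(\mu_{\lceil j/3\rceil})\le C\sqrt\xi+C\xi^{-1}(r_0/j)^{1/2}. \tag{3.7}
$$

Fix $\xi$ so that the first term is at most $1/4$, and require $\delta_0\le\xi$. Then

$$
\prod_{j\le k}s_j(T)\le4^{-k}\exp\big(C\sqrt{r_0k}\big)\le2^{-k}\qquad\text{for }k\ge C'r_0 .
$$

The change of coordinates has condition number at most $C/h$. Lemma 2 and Remark 1 now give the first assertion. If $\Gamma\ge C_*$, then $\alpha^{-1/2}\le C(\delta_K\delta_M)^2N$, and Theorem 1(c) completes the proof. ∎

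The clustering established in [8] for exact solves can persist in the examples, so it does not detect the stagnation.

**Corollary 1.** *Fix $\alpha$ and any function $\varphi(N)=o(N)$. There are admissible pairs with $\delta_K=\delta_M\to0$ such that $\{\hat{\mathcal P}_N^{-1}\mathcal A_N\}_N$ is distributed as the constant $1$ in the sense of the eigenvalues, while $k_\varepsilon(\hat{\mathcal P}_N)\ge\varphi(N)$ for all large $N$.*

*Proof.* Apply Theorem 1 with $\delta_K=\delta_M=\delta\to0$ so slowly that $\delta^4N/(1+|\varphi(N)|)\to\infty$. Then $\Gamma\to\infty$ and $r_0=o(N)$.

By Weyl's inequality and (3.7), the $k$th largest modulus of an eigenvalue of $T$ is at most

$$
\frac1k\sum_{j\le k}s_j(T)\le C\sqrt\xi+C\xi^{-1}(r_0/k)^{1/2}.
$$

This holds for every fixed $\xi\in(0,1]$ once $N$ is large. Hence only $o(N)$ eigenvalues of $B$ lie outside any given neighborhood of $1$. ∎

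## 4. A safe preconditioning strategy

We turn to *Q3*. The argument has two steps. Proposition 2 confines the spectrum to the interior of a parabola and bounds the resolvent outside it. We then remove the largest eigenvalues by a polynomial factor, as in the classical treatment of outliers [2, 5]. A perturbation determinant controls the nonnormality.

Mesh-independent superlinear estimates for control problems are available in [1]. Preconditioners that solve with the shifted matrix $K+\sigma M$ are robust in $\alpha$ [14, 18]. The bound below concerns approximate solves with $K$ and $M$ alone, and it does depend on $\alpha$.

**Proposition 2.** *In (2.4), let $L$ be any self-adjoint operator with $\rho I\le L\le\Lambda I$, where $0<\rho\le1\le\Lambda$. Let $\Delta,G$ be self-adjoint and satisfy (2.2). Let $P$ be $P_{\rm BCT}$, $P_{\rm R}$ or $P_N$, and in the last case assume that $\delta_K\delta_M\Lambda^{1/2}$ is below a sufficiently small absolute constant. If $\lambda=1+s^2$ with $|\operatorname{Im}s|\ge1/2$ or $|s|\ge4/\rho$, then $\lambda I-P^{-1}A$ is invertible and*

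$$
\|(\lambda I-P^{-1}A)^{-1}\|\le(C|s|\Lambda/\rho)^C .
$$

*Proof.* Put $z=1/s$, $\omega=1+z^2$, $L_\omega=L+\omega\Delta$ and $M_\omega=I+\omega G$. Then $|z|\le2$, $|\omega|\le5$, $\|M_\omega^{\pm1}\|\le2$, and

$$
\operatorname{Re}\langle L_\omega x,x\rangle\ge\tfrac12\|L^{1/2}x\|^2. \tag{4.1}
$$

We have $\lambda P-A=s^2(P+z^2(P-A))$. The third block row of this matrix eliminates $u$, and the second eliminates $p$. Apart from the factor $s^2$, the remaining operator on $y$ is

$$
Z_{\rm BCT}=L_\omega M_\omega L_\omega-z^2I,\qquad Z_{\rm R}=L_\omega^2-z^2I,\qquad Z_N=Z_{\rm R}+z^2L(I-M_\omega^{-1})L_\omega .
$$

The eliminations involve only factors of norm at most $C\Lambda$. It is therefore enough to bound the inverses of these three operators.

We claim that

$$
\mathcal Z=\begin{bmatrix}-zI&L_\omega\\L_\omega&-zM_\omega^{-1}\end{bmatrix}\quad\text{satisfies}\quad\|\mathcal Z^{-1}\|\le4|z|^{-2}. \tag{4.2}
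$$

Let $\mathcal Zx=b$ with $x=(x_1,x_2)$ and $\|x\|=1$. We must show $\|b\|\ge|z|^2/4$, so we may assume $\|b\|\le1$. Test the first row with $x_2$ and the second with $x_1$. By (4.1),

$$
U:=\|L^{1/2}x_1\|^2+\|L^{1/2}x_2\|^2\le2\|b\|+3|z|\le8 .
$$

If $|s|\ge4/\rho$, then $U\ge\rho\ge4|z|$, and so $\|b\|\ge|z|/2\ge|z|^2/4$.

Otherwise $|\operatorname{Im}z|\ge|z|^2/2$. In this case we use

$$
\operatorname{Im}\langle b,x\rangle=-\operatorname{Im}z\,\|x_1\|^2-\operatorname{Im}\langle zM_\omega^{-1}x_2,x_2\rangle+2\operatorname{Im}\omega\,\operatorname{Re}\langle\Delta x_1,x_2\rangle .
$$

For each eigenvalue $\gamma$ of $G$,

$$
\operatorname{Im}\frac z{1+\omega\gamma}=\operatorname{Im}z\cdot\frac{1+\gamma-\gamma|z|^2}{|1+\omega\gamma|^2},
$$

and the last fraction is at least $3/4$ when $\delta_0$ is small. Also $|\operatorname{Im}\omega|\le4|\operatorname{Im}z|$ and $2|\langle\Delta x_1,x_2\rangle|\le\delta_KU$. Hence

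$$
\|b\|\ge(\tfrac34-32\delta_K)|\operatorname{Im}z|\ge|z|^2/4,
$$

which proves (4.2).

The $(1,1)$ block of $\mathcal Z^{-1}$ is $zZ_{\rm BCT}^{-1}$, so $\|Z_{\rm BCT}^{-1}\|\le4|z|^{-3}$. Taking $G=0$ gives the same bound for $Z_{\rm R}^{-1}$.

It remains to treat $Z_N$. For $G=0$, the matrix $\mathcal Z$ is unitarily similar to $\operatorname{diag}(L_\omega-zI,-L_\omega-zI)$. Thus $R_\pm=(L_\omega\pm zI)^{-1}$ has norm at most $4|z|^{-2}$. Inequality (4.1) also holds for the adjoint of $L_\omega$, and gives

$$
\|R_\pm L^{1/2}\|^2\le2\|R_\pm\|+2|z|\,\|R_\pm\|^2\le C|z|^{-4}.
$$

From $R_\pm L=I\mp zR_\pm-\omega R_\pm L^{1/2}EL^{1/2}$ we obtain $|z|^2\|R_\pm L\|\le C(1+\delta_K\Lambda^{1/2})$. Finally,

$$
L_\omega Z_{\rm R}^{-1}Z_NL_\omega^{-1}=I+\tfrac12z^2(R_++R_-)L(I-M_\omega^{-1}).
$$

The last term has norm at most $C(\delta_M+\delta_K\delta_M\Lambda^{1/2})\le1/2$. Since $\|L_\omega\|\le2\Lambda$ and $\|L_\omega^{-1}\|\le2/\rho$, we conclude that $\|Z_N^{-1}\|\le C(\Lambda/\rho)|z|^{-3}$. ∎

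**Theorem 3.** *There is an absolute constant $c_*>0$ with the following property. Let $(\hat K,\hat M)$ be admissible. Let $\hat{\mathcal P}$ be $\hat{\mathcal P}_{\rm BCT}$ or $\hat{\mathcal P}_{\rm R}$, or let $\hat{\mathcal P}=\hat{\mathcal P}_N$ and $\Gamma\le c_*$. Then the eigenvalues of $\hat{\mathcal P}^{-1}\mathcal A_N$ lie in $\{1+s^2:|\operatorname{Im}s|<1/2\}$, and*

$$
k_\varepsilon(\hat{\mathcal P})\le C\alpha^{-1/4}\ell .
$$

*Proof.* Take $\Lambda=1+32/\sigma$, so that $\delta_K\delta_M\Lambda^{1/2}\le\delta_0^2+6\Gamma$. Proposition 2, with the lower bound $L\ge\sqrt\alpha I$, gives the spectral inclusion for $B=P^{-1}A$.

Next put $\rho=\alpha^{1/4}$, $k_0=\ell/\rho$ and $R=17/\rho^2$. Let $\Pi$ be the spectral projector of $L$ for the eigenvalues below $\rho$. By (2.3), its rank is at most $1/\rho$. Form $B'$ by replacing $L$ with $L+\rho\Pi$, keeping $\Delta$ and $G$. Condition (2.2) is preserved, and $B-B'$ has rank at most $4/\rho$ and norm at most $e^{C\ell}$.

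By Proposition 2, $B'$ has no eigenvalue in $|\lambda|\ge R$. Its resolvent is bounded by $e^{C\ell}$ on $|\lambda|=R$, and hence outside this circle by the maximum principle. For $|\lambda|\ge R$ define

$$
X(\lambda)=(\lambda I-B')^{-1}(B-B'),\qquad F(\lambda)=\det(I-X(\lambda))=\frac{\det(\lambda I-B)}{\det(\lambda I-B')}.
$$

At most $4/\rho$ singular values of $I-X$ exceed $1$, and each is at most $e^{C\ell}$. This bounds both its determinant and its adjugate. Thus $F(\infty)=1$ and

$$
|F(\lambda)|+\|F(\lambda)(\lambda I-B)^{-1}\|\le e^{Ck_0}\qquad(|\lambda|\ge R). \tag{4.3}
$$

Let $\lambda_1,\dots,\lambda_{j_0}$ be the eigenvalues of $B$ of modulus at least $2R$, with multiplicity. Jensen's formula gives $j_0\le Ck_0$.

Write $F=F_1\prod_j(1-\lambda_j/\lambda)$. Each factor of the product has modulus at least $1$ on $|\lambda|=R$, so $|F_1|\le e^{Ck_0}$ for $|\lambda|\ge R$. Moreover $F_1(\infty)=1$, and $F_1$ has no zero in $|\lambda|\ge2R$. Harnack's inequality for $Ck_0-\log|F_1|$ then gives $|F_1|\ge e^{-Ck_0}$ for $|\lambda|\ge4R$. By (4.3), the polynomial $\pi(\lambda)=\prod_j(1-\lambda/\lambda_j)$ satisfies

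$$
\|\pi(\lambda)(\lambda I-B)^{-1}\|\le e^{Ck_0}\qquad(4R\le|\lambda|\le6R). \tag{4.4}
$$

It also satisfies $|\pi(\lambda)|\le e^{j_0|\lambda|/(2R)}$ everywhere.

Consider the region

$$
\mathcal D=\{1+s^2:\ |\operatorname{Re}s|<9/\rho,\ |\operatorname{Im}s|<1/2\}.
$$

On its closure, $|\lambda|\le6R$ and $|\arg\lambda|\le\pi/6$. Its boundary consists of two arcs, of total length at most $e^{C\ell}$. On the arc $|\operatorname{Im}s|=1/2$, Proposition 2 bounds the resolvent of $B$ by $e^{C\ell}$. On the arc $|\operatorname{Re}s|=9/\rho$, we have $|\lambda|\ge4R$ and (4.4) applies.

Every eigenvalue outside $\mathcal D$ has modulus at least $4R$, so its pole is removed by the factor $\pi(\lambda)$. For every polynomial $q$ we therefore have

$$
\pi(B)q(B)=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D}q(\lambda)\,\pi(\lambda)(\lambda I-B)^{-1}\,d\lambda. \tag{4.5}
$$

With $\mathsf T_{2k}$ the Chebyshev polynomial and $\beta=18/\rho$, take

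$$
q(\lambda)=\Big(1-\frac\lambda{6R}\Big)^k\,\frac{\mathsf T_{2k}(s/\beta)}{\mathsf T_{2k}(\mathrm i/\beta)},\qquad s^2=\lambda-1 .
$$

This is a real polynomial of degree $2k$ with $q(0)=1$. On $\overline{\mathcal D}$, the bounds on $|\lambda|$ and $\arg\lambda$ show that its first factor has modulus at most $e^{-k|\lambda|/(18R)}$.

For the second factor write $s/\beta=\sin(t+\mathrm i\chi)$, with $t,\chi$ real. On $\overline{\mathcal D}$ we have $|\sin t|\le1/2$ and hence $|\chi|\le1/(\sqrt3\beta)$. The second factor thus has modulus at most

$$
\frac{\cosh\big(2k/(\sqrt3\beta)\big)}{\cosh\big(2k\operatorname{arsinh}(1/\beta)\big)}\le2e^{-k\rho/25}.
$$

For $k\ge9j_0$, the two arcs in (4.5) give

$$
\|\pi(B)q(B)\|\le e^{-k\rho/25}\big(e^{C\ell}+e^{Ck_0-2k/9}\big).
$$

Taking $k$ to be a large constant multiple of $k_0$ makes this at most $e^{-C'\ell}$. The real polynomial $\pi q$ equals $1$ at the origin and has degree $O(k_0)$. Remark 1 completes the proof. ∎

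**Remark 2.** If either auxiliary solve is exact, then $\Gamma=0$ and Theorem 3 applies to $\hat{\mathcal P}_N$ on every mesh. The stagnation needs both errors. Moreover, $(\delta_K\delta_M)^2N$ has the order of $\Gamma^2\alpha^{-1/2}$. As $\Gamma$ grows from $c_*$ to $C_*$, the worst-case count therefore passes from $O(\alpha^{-1/4}\ell)$ to at least $c\alpha^{-1/2}$.

## 5. Conclusions and future developments

We have determined how far the auxiliary solves in $\mathcal P_N$ can be relaxed when only spectral bounds on them are known. The threshold for the product $\delta_K\delta_M$ has order $h\alpha^{-1/4}$. Above it, the worst-case count has order $(\delta_K\delta_M)^2N$, up to an additive logarithm. Hence no fixed positive inner errors guarantee a mesh-independent method. The obstruction disappears, at no extra cost, if one uses $\mathcal P_{\rm BCT}$ or applies the approximate mass solve to $\mathbf r_2$ alone.

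The results concern fixed symmetric inner operators and the Poisson constraint. It remains open whether unmodified algebraic multigrid or incomplete factorizations can produce the same interaction. It is also open what the threshold becomes for the advection-diffusion constraint of [8, Section 3.3].

## References

[1] O. Axelsson and J. Karátson. Superlinear convergence of the GMRES for PDE-constrained optimization problems. *Numer. Funct. Anal. Optim.*, 39, 2018.

[2] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 48, 1986.

[3] G. Biros and O. Ghattas. Parallel Lagrange–Newton–Krylov–Schur methods for PDE-constrained optimization. Part I. *SIAM J. Sci. Comput.*, 27, 2005.

[4] D. Braess and P. Peisker. On the numerical solution of the biharmonic equation and the role of squaring matrices for preconditioning. *IMA J. Numer. Anal.*, 6, 1986.

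[5] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer. GMRES and the minimal polynomial. *BIT*, 36, 1996.

[6] E. Carson, J. Liesen, and Z. Strakoš. Towards understanding CG and GMRES through examples. arXiv:2211.00953.

[7] H. Chen and C. Greif. GMRES convergence analysis for nonsymmetric saddle-point systems when the field of values contains the origin. arXiv:2505.07156.

[8] F. Durastante and I. Furci. Spectral analysis of saddle-point matrices from optimization problems with elliptic PDE constraints. arXiv:1903.01869.

[9] A. Greenbaum, V. Pták, and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.*, 17, 1996.

[10] S. Liang and N. Huang. Randomized inexact block triangular preconditioners for double saddle-point systems in PDE-constrained optimization. arXiv:2609.01031.

[11] J. Mandel. Balancing domain decomposition. *Comm. Numer. Methods Engrg.*, 9, 1993.

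[12] I. Moret. A note on the superlinear convergence of GMRES. *SIAM J. Numer. Anal.*, 34, 1997.

[13] Y. Notay. A new analysis of block preconditioners for saddle point problems. *SIAM J. Matrix Anal. Appl.*, 35, 2014.

[14] J. W. Pearson and A. J. Wathen. A new approximation of the Schur complement in preconditioners for PDE-constrained optimization. *Numer. Linear Algebra Appl.*, 19, 2012.

[15] R. Pereira. Differentiators and the geometry of polynomials. *J. Math. Anal. Appl.*, 285, 2003.

[16] T. Rees, H. S. Dollar, and A. J. Wathen. Optimal solvers for PDE-constrained optimization. *SIAM J. Sci. Comput.*, 32, 2010.

[17] I. Zavorin, D. P. O'Leary, and H. Elman. Complete stagnation of GMRES. *Linear Algebra Appl.*, 367, 2003.

[18] W. Zulehner. Nonstandard norms and robust estimates for saddle point problems. *SIAM J. Matrix Anal. Appl.*, 32, 2011.
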